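\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ti}{T_{idle}}
\newcommand{\Tc}{T_{coll}}
\newcommand{\Ts}{T_{succ}}

\begin{document}
\title{Withheld Acknowledgments and Log-Normal Delay Tails in Wireless LANs with Exponential Backoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the usual decoupling approximation, exponential backoff gives power-law packet delays, so no positive load has all delay moments finite. We ask whether the access point alone can remove this penalty by leaving some decoded packets unacknowledged. We use the exact model of $N$ unmodified stations with Poisson arrivals, backoff factor $r$, and no retry limit or maximum window. The receiver decodes up to $M<N$ simultaneous packets and detects collisions.

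Suppose that the saturated network of $k\le N$ stations has a steady state. We show that every load below its throughput, reduced by an explicit correction, can be sustained with all delay moments finite. The correction is less than one percent for typical basic-access slot lengths, and it vanishes if at most a fraction $1/r$ of the saturated slots carry $M$ or more transmissions. Our acknowledgment rule, which depends on $N$ and the load, keeps the fraction of packets delayed beyond $t$ below $\exp(-(1-o(1))\ln^2t/(2\ln r))$. No rule can improve this exponent by more than a factor $1+M(M-1)/(N-1)$. For $M=1$ the exponent is therefore optimal. In that case, with no steady-state assumption, it is attained at loads that approach the full channel rate as idle slots become short.
\end{abstract}

\section{Introduction}
\subsection{Motivation and Summary of Contributions}
Zhang, Liew and Chen \cite{ZLC} studied how much traffic a wireless LAN (WLAN) with multi-packet reception (MPR) can carry when delay moments must be finite. In their model every transmission collides with the same probability $p_c$. Finite mean delay then requires $p_c<1/r^2$, finite jitter requires $p_c<1/r^3$, and some moment is infinite at every positive load. They also argued that loads above the saturation throughput are unsafe, because the network cannot recover from a large backlog, and they asked for mechanisms that make such loads safe.

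MPR is an upgrade of the access point (AP), while the backoff rule resides in the stations. This suggests a question: \emph{can the receiver repair the delay as well, with the stations left as they are?} The AP has one means of influence. It can decline to acknowledge a packet that it has decoded. Doing so wastes a transmission and enlarges the sender's window, so it appears able only to lengthen the tail. We show that it can remove the power law. Our contributions, all without the decoupling approximation, are as follows.

\begin{itemize}
\item For each $k\le N$ whose saturated network has a steady state, we construct acknowledgment rules that sustain every load below a throughput $\hat S(k)$ with a log-normal delay tail, from any initial backlog. Here $\hat S(k)$ is the saturation throughput of $k$ stations, reduced by a factor of at most $1+(r-1)\Ti/\Tc$. Thus one throughput serves for the mean, the jitter and all higher moments.
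\item We prove a log-normal lower bound for every rule and every positive load. Its leading constant matches ours for $M=1$, and tends to ours as $N\to\infty$ for fixed $M$.
\item For $M=1$ we obtain an explicit sustainable load that does not depend on $N$. It exceeds the saturation throughput of the $N$ stations whenever that network has a steady state and idle slots are short enough. This gives a mechanism of the kind requested in \cite{ZLC}, and it drops no packets.
\end{itemize}

The idea is that a station with a large window keeps colliding because the others keep returning to small windows. If the AP refuses the others, their windows grow too, and the chance of another collision falls from a constant to roughly the reciprocal of the window. The work lies in bringing all windows down together afterwards, at negligible cost, when the AP sees neither the queues nor who collided.

\subsection{Related Work}
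Power-law delay under the approximation of Bianchi \cite{Bianchi} was studied in \cite{YY,SV,CJ}, and its cost in throughput in \cite{LZC,ZLC}. The remedies known to us change the stations, for example by tuning $r$ \cite{LZC,ZLC} or by using polynomial backoff \cite{HLR,SD}.

Exact results mostly concern memoryless backoff with $M=1$. Al-Ammal, Goldberg and MacKenzie \cite{AGM} proved that buffered binary exponential backoff is stable at total rates of order $N^{-3/4-\delta}$. Combes, Mathieu and Bonald \cite{CMB} relate positive recurrence of the saturated network to a comparison between $1/r$ and the busy probability of a network with fewer stations. They also observe that backoff can act as admission control by shutting stations out. We use the same comparison, and the same device of removing a station, and we shut stations out deliberately.

Suppressing acknowledgments (ACKs) at the AP is an existing technique for policing stations that misbehave \cite{DML,PFML}. We know of no earlier use of it to control delay tails. The virtual stations of Section V are similar in spirit to the dummy packets of Rao and Ephremides \cite{RE}.

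\subsection{Assumptions}
As in the main analysis of \cite{ZLC}, the network is fully connected, buffers are infinite, and there is no retry limit or maximum window. The AP knows the network parameters and the arrival rate. In each slot it observes only an idle channel, a collision, or the identities of the senders that it decodes.

\subsection{Organization}
Section II gives the model and Section III the results. Section IV shows how the AP can bring all windows down. Section V builds the full rule, and Section VI analyzes its delay and proves the lower bound. Section VII contains a numerical example and a discussion, and Section VIII concludes.

\section{Acknowledgment Rules and Saturation Throughput}
\subsection{Model}
Fix integers $N>M\ge1$ and $W_0\ge2$ and a real $r>1$, and put $W_j=\lceil r^jW_0\rceil$. Each station receives an independent Poisson stream of $\lambda>0$ packets per second and serves them in order. A station at stage $j$ \emph{draws} $U$ uniformly from $\{1,\dots,W_j\}$ and transmits in the $U$th following slot. It draws at the end of every slot at which it has a packet and no pending draw.

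If between $1$ and $M$ stations transmit, the AP decodes all the packets. If more transmit, the slot is a collision and nothing is decoded. A \emph{rule} decides, from the AP's observations and random choices, which decoded packets are acknowledged and which are \emph{refused}. The \emph{standard rule} refuses none. An acknowledged packet leaves, and its sender returns to stage $0$. Any other transmission \emph{fails} and raises the sender's stage by one.

A slot lasts $\Ti$ if nobody transmits, $\Ts$ if some packet is acknowledged, and $\Tc$ otherwise, where $0<\Ti\le\Tc\le\Ts$. Delay runs from arrival to acknowledgment. Let $n_t(x)$ be the number of packets that arrive by time $x$ and have delay greater than $t$. The delay tail is
\begin{equation}
G(t)=\limsup_{x\to\infty}\frac{\E[n_t(x)]}{N\lambda x},
\end{equation}
and the $n$th delay moment is $\int_0^\infty nt^{n-1}G(t)\,dt$.

The \emph{history} comprises everything that has happened except the values of pending draws. Given the history, these are independent and uniform on the unexpired parts of their windows. An initial state specifies the queues, the stages and these unexpired parts.

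\subsection{Saturation throughput}
Consider $k$ stations that always have packets, under the standard rule. Their stages and countdown timers form a Markov chain. We say that $k$ \emph{has a steady state} if this chain has a positive recurrent class that is entered almost surely from every state. In the steady state, let $s_k$ be the probability that a given station succeeds in a slot, $T_k$ the mean slot length, and $P_k$ the probability that at least $M$ stations transmit. The saturation throughput is $S_s(k)=ks_k/T_k$ packets per second. Define
\begin{equation}\label{eq:Shat}
\hat S(k)=\frac{ks_k}{T_k+(rP_k-1)^+\,\Ti}.
\end{equation}
Then $\hat S(k)=S_s(k)$ if $P_k\le1/r$. In all cases $(rP_k-1)^+\le(r-1)P_k$ and $T_k\ge P_k\Tc$, so
\begin{equation}\label{eq:loss}
\hat S(k)\ge\frac{S_s(k)}{1+(r-1)\Ti/\Tc}.
\end{equation}

\begin{lemma}\label{lem:steady}
If $k\le M$ or $2kr<M(W_0+1)$, then $k$ has a steady state. In the second case $P_k<1/r$.
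\end{lemma}
The proof is in the Appendix.

\subsection{Elementary estimates}
The letters $c$ and $C$ denote positive constants that may depend on the network parameters and $\lambda$, and may change from line to line. Estimates hold conditionally on the history at the start of the period concerned, uniformly in that history unless a dependence is shown.

When a station draws, its \emph{silent evolution} is the future that the network would have, with the same arrivals and other random choices, if this station never transmitted again. Up to and including the slot in which it does transmit, the other stations transmit exactly as in the silent evolution.

\begin{lemma}\label{lem:basic}
The following hold under any rule.
\begin{enumerate}
\item[(a)] A station transmits in a given slot as the result of a future stage-$j$ draw with probability at most $4/W_j$.
\item[(b)] In an interval of $n\ge2$ slots, the expected number of transmissions of a station up to its second ACK in the interval is at most $C\ln n$.
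\item[(c)] Let a station draw from a window $W$, and let $\mathcal S$ be a set of slots of that window determined by its silent evolution. It transmits in $\mathcal S$ with probability $\E|\mathcal S|/W$.
\item[(d)] Let $\alpha>1$ and $pr^\alpha<1$. Suppose that during a period of at most $n$ slots, every draw from a window of size at least $w$ leads to a failure within the period with conditional probability at most $p$. If the largest window at the start is $V$, then the largest at the end has mean at most $C_{p,\alpha}(V+wn^{1/\alpha})$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Only draws made in the preceding $W_j$ slots matter, and each hits the slot with probability $1/W_j$. Each is at least $W_j/2$ with probability at least $1/2$, and two such values exhaust the range. So the expected number of these draws is at most $4$.

(b) Each of the two packets makes at most $C\ln n$ draws from windows below $2n$. A draw from a larger window leaves the interval with probability at least $1/2$.

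(c) The draw is independent of the silent evolution.

(d) After its first draw in the period from a window of size at least $w$, a packet climbs $i$ more stages in the period with probability at most $p^i$. The $\alpha$th moment of its last window is thus at most $C\max(V,w)^\alpha$ for the packets in service at the start, and at most $Cw^\alpha$ for each of the at most $Nn$ others. Sum these bounds and apply Jensen's inequality.
\end{IEEEproof}

\section{Sustainable Throughput and Delay Tail}
\begin{theorem}\label{thm:upper}
Suppose that $k\le N$ has a steady state and that $0<N\lambda<\hat S(k)$. There are a rule and a constant $C$ such that, from every initial state and for all large $t$,
\begin{equation}\label{eq:upper}
G(t)\le\exp\Big(-\frac{\ln^2t}{2\ln r}+C\ln t\,\ln\ln t\Big).
\end{equation}
In particular, all delay moments are finite.
\end{theorem}

\begin{theorem}\label{thm:lower}
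Let $\kappa=1+M(M-1)/(N-1)$. For every $\lambda>0$, every rule and every initial state there is a constant $C$ such that, for all large $t$,
\begin{equation}
G(t)\ge\exp\Big(-\kappa\,\frac{\ln^2t}{2\ln r}-C\ln t\Big).
\end{equation}
\end{theorem}
Both theorems are proved in Section VI.

\begin{corollary}\label{cor:one}
Let $M=1$. For every $N\ge2$ and every positive load $N\lambda$ below
\begin{equation}\label{eq:S1}
\hat S(1)=\frac1{\Ts+\big(\max\{r,\frac{W_0+1}2\}-1\big)\Ti},
\end{equation}
some rule achieves $-\ln G(t)\sim\ln^2t/(2\ln r)$, and no rule achieves a larger leading constant. If $N$ has a steady state and $\Ti$ is small enough, the other parameters being fixed, then $\hat S(1)>S_s(N)$.
\end{corollary}
\begin{IEEEproof}
Take $k=1$, so that $s_1=P_1=2/(W_0+1)$ and $T_1=s_1\Ts+(1-s_1)\Ti$. This gives \eqref{eq:S1}, and $\kappa=1$. The stationary law of the saturated $N$-station chain does not depend on the slot lengths. It gives collisions positive probability, since from any state all stations may keep drawing $1$. Hence $S_s(N)\le1/(\Ts+c\Tc)$ with $c$ independent of $\Ti$, while $\hat S(1)\to1/\Ts$ as $\Ti\to0$.
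\end{IEEEproof}

\begin{remark}
In the approximate model of \cite{ZLC}, the correction in \eqref{eq:Shat} vanishes whenever $W_0\ge2r$. Indeed, the fixed-point equation for the transmission probability $\tau$ reads $(2-\tau)(1-rp_c)=\tau W_0(1-p_c)$, which gives $P_k\le p_c+\tau(1-p_c)<1/r$. Our proofs do not use this remark.
\end{remark}

From now on, $\psi(t)$ denotes any function of the form on the right of \eqref{eq:upper}, and bounds by $\psi(t)$ are meant for large $t$. This class of bounds is preserved by multiplying by a power of $t$, by replacing $t$ with $ct/\ln^3t$, and by summing over $t,t+c,t+2c,\dots$.

\section{The Roll Call}
A \emph{roll call} acknowledges every station in a chosen set of \emph{called} stations and leaves them all at stage at most a constant $B$. All other stations are refused throughout. The estimates below remain valid if an uncalled station is absent, as it is in its silent evolution.

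\subsection{Description}
Choose $\gamma\ge1$ with $\sum_{i\le j}W_i\le\gamma W_j$ for all $j$, and put $K=4\gamma$. A roll call is a sequence of \emph{trials}. The first has an even length $\ell_0$, to be chosen below.

In a trial of length $\ell$ the AP keeps an estimate $e_i$ for each called station. It starts at $\infty$, is set to $0$ when $i$ is acknowledged, and increases by one at every refusal of $i$ and at every collision slot. Thus $e_i$ is never below the stage of $i$. In slot $n$ of the trial, a decoded packet of $i$ is refused if and only if
\begin{equation}\label{eq:refuse}
KW_{e_i+1}\le\ell-n,
\end{equation}
where $W_\infty=\infty$. A called station is therefore refused only when it is sure to return well before the trial ends.

The trial is \emph{aborted} as soon as more than $\ln^3\ell$ of its slots have been busy. If it is not aborted and all $e_i\le B$ at its end, the roll call stops. If it is not aborted and some $e_i=\infty$, the next trial has length $2\ell$. In these two cases we call the trial \emph{decisive}. Otherwise the next trial again has length $\ell$.

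\subsection{A single trial}
\begin{lemma}\label{lem:trial}
There are $B$, $\ell_0$ and $c_0>0$ such that every trial of length $\ell\ge\ell_0$ is decisive with probability at least $c_0$.
\end{lemma}
\begin{IEEEproof}
We choose a large perfect square $u$, put $B=3u$, and then choose a large $\ell_0\ge KW_u+2u$. For the analysis, let the trial continue even if it would be aborted. Write $v=\ell-n$ in slot $n$.

\emph{Step 1: the queues stay nonempty.} The numbers of arrivals at a station in the first $\Ti$ seconds of successive slots are independent and Poisson with mean $\mu=\lambda\Ti$. Let $\mathcal A$ be the event that, for every $n\ge1$, every station receives at least $2+\mu n/2$ such packets in the first $n$ slots. By the law of large numbers, and because the first slot can bring arbitrarily many packets, $\mathcal A$ has positive probability. Call it $2c_0$. It does not depend on $u$.

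By \eqref{eq:refuse}, if $u$ is large, two ACKs of one station in the first $\ell-u$ slots are at least $2/\mu$ slots apart. On $\mathcal A$, every queue is therefore nonempty at the end of each of these slots.

\emph{Step 2: the stations spread out.} No station is acknowledged twice in the first $u$ slots. By Lemma \ref{lem:basic}(b), these slots contain at most $C\ln u$ transmissions in expectation. Hence there is a fixed $u'\in\{\sqrt u,2\sqrt u,\dots,u-\sqrt u\}$ such that the $\sqrt u$ slots after $u'$ are all idle, except with probability $C\ln u/\sqrt u$. A station with at most $\sqrt u$ unexpired slots would surely transmit in them. So, except with that probability, all pending draws at the end of slot $u'$ have more than $\sqrt u$ possible values. Condition on such a history.

\emph{Step 3: further collisions are unlikely.} Define the \emph{free process} by letting each backlogged station continue after slot $u'$ as if it were alone on the channel and never ran out of packets. It uses the same random numbers for its draws as the real station. The free stations are independent. On $\mathcal A$, the real and free processes agree through slot $\ell-u$, unless two free stations transmit in the same slot.

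Let $x_i(n)$ be the probability that free station $i$ transmits in slot $n$, for $u'<n\le\ell-u$. We claim that the Euclidean norm $\|x_i\|$ tends to $0$ as $u\to\infty$, uniformly in $\ell$.

Number the remaining transmissions of the first packet by $j=0,1,\dots$. Transmission $j$, if it occurs, takes place at $u'$ plus a sum of independent uniform variables. It falls in a given slot with probability at most $\min(u^{-1/2},1/W_j)$. Summing over $j$, the first ACK falls in a given slot with probability at most $\delta=C\ln u/\sqrt u$. The stage-$j$ transmission of the second packet then falls in a given slot with probability at most $\min(\delta,1/W_j)$. A nonnegative vector with sum at most $1$ and entries at most $z$ has norm at most $\sqrt z$. So the first two packets contribute at most
\[
2\sum_{j\ge0}\min(\delta,1/W_j)^{1/2}\le C\sqrt\delta\,\ln(1/\delta)
\]
to $\|x_i\|$.

Every later packet starts at an ACK at which $e_i$ equals the true stage $j$, so that $KW_{j+1}>v$. By Lemma \ref{lem:basic}(a), summed over these $j$, such an ACK occurs in slot $n$ with probability at most $C/v$. The same bound holds for each earlier slot. The stage-$j$ transmission of the new packet follows, if at all, after an independent time. Hence later packets transmit at stage $j$ in slot $n$ with probability at most $\min(C/v,4/W_j)$. They contribute at most $C\ln v/v$ to $x_i(n)$. Since $\sum_{v\ge u}(\ln v/v)^2\to0$, the claim follows.

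Two free stations thus meet by slot $\ell-u$ with probability at most $\sum_{i<i'}\|x_i\|\,\|x_{i'}\|$, which tends to $0$. By Lemma \ref{lem:basic}(a), the probability that a free draw made after slot $u'$, from a window larger than $u^2$, lands in the last $u$ slots is at most $C/u$.

Fix $u$ so that these two events and the exception in Step 2 have total probability at most $c_0/2$. The expected number of free transmissions up to slot $\ell-u$ is at most $C\ln^2\ell$, by Lemma \ref{lem:basic}(b) and the bound $C\ln v/v$. For large $\ell_0$ this number exceeds $\ln^3\ell-2u$ with probability at most $c_0/2$. So with probability at least $c_0$, the event $\mathcal A$ occurs and none of the exceptions does. Assume this. The trial is then not aborted.

\emph{Step 4: the final estimates.} Let $i$ be a called station that is acknowledged at some time in the trial. We show that finally $e_i\le3u$. This is clear if it has an ACK in the last $u$ slots.

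Otherwise it transmits in some slot of $(u',\ell-u]$. Indeed, either its ACK lies there, or its stage at slot $u'$ is at most $u$. Consider its last transmission in this range. If it is acknowledged, then finally $e_i\le u$. If it is refused, then by \eqref{eq:refuse} the next draw lands in the last $u$ slots. Its window is therefore at most $u^2$, and its stage at most $u$. At slot $\ell-u$, the estimate exceeds the stage by at most the number of collisions so far, which is at most $u$. The last $u$ slots add at most $u$.

Every final $e_i$ is thus infinite or at most $B$, and the trial is decisive.
\end{IEEEproof}

\subsection{Length of a roll call}
\begin{lemma}\label{lem:roll}
If the called stations start at stages at most $b$, the number $R$ of slots in a roll call satisfies $\E[R]\le CW_b$ and $\Pr\{R>t\}\le\psi(t)$. Only the constants in the second bound depend on $b$.
\end{lemma}
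\begin{IEEEproof}
Let $L>b$ exceed a large constant $L_1$. Let $\mathcal E_L$ be the event that the roll call uses more than $L^3$ trials, or a trial longer than $KW_L$. We first discard two events:
\begin{itemize}
\item in one of the first $L^3$ trials, of length $\ell\ge L^4$, some station receives no packet in the first $\ell/2$ slots;
\item $L^3$ trials take place and fewer than $c_0L^3/2$ of them are decisive.
\end{itemize}
Each has probability at most $e^{-cL^3}$, the second by Lemma \ref{lem:trial} and a Chernoff bound. On the rest of $\mathcal E_L$, one of the first $L^3$ trials is longer than $KW_L$, because only $O(L)$ doublings are needed for this.

Let $J$ be the highest stage that any called station has had so far in the roll call. If a length $\ell\ge L^4$ is doubled, some called station has held one packet in service throughout the last $\ell/2$ slots. Hence $\gamma W_J\ge\ell/2$, that is, $2\ell\le KW_J$. It follows that each of the first $L^3$ trials starts with
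\begin{equation}\label{eq:record}
\ell\le\max(2L^4,KW_J).
\end{equation}
This has two consequences. First, $J$ reaches $L$ before any trial longer than $KW_L$ begins. By the abort rule, it does so within the first $a=CL^6$ busy slots. Second, by \eqref{eq:refuse} and \eqref{eq:record}, refusing a called station creates a window smaller than $\max(L^4,W_J)$. So once $W_J\ge L^4$, only a collision can raise $J$.

Let $b<j<L$ and $W_j\ge L^4$, and condition on the history when $J$ first equals $j$. At most $Na$ stage-$j$ draws are made within the first $a$ busy slots. For such a draw to cause a collision within those slots, it must hit one of the first $a$ busy slots of its silent evolution. By Lemma \ref{lem:basic}(c), this has probability at most $a/W_j$. Multiplying over $j$ gives
\begin{equation}\label{eq:EL}
\Pr\{\mathcal E_L\}\le2e^{-cL^3}+\prod_{b<j<L}\min\Big(1,\frac{CL^{12}}{W_j}\Big),
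\end{equation}
where the factors with $W_j<L^4$ equal $1$.

The right side is at most $\exp(-\frac12L^2\ln r+C_bL\ln L)$. Outside $\mathcal E_L$ we have $R\le KL^3W_L$. The largest $L$ with $KL^3W_L\le t$ is $\ln t/\ln r-O(\ln\ln t)$, and the tail bound follows.

For $L\ge b'=\max(b+3,L_1+1)$, the last two factors in \eqref{eq:EL} give $\Pr\{\mathcal E_L\}\le CL^{24}/W_L^2$. Once a length is reached, it is used at most $1/c_0$ times in expectation. Therefore
\[
\E[R]\le CW_{b'}+C\sum_{L\ge b'}W_{L+1}\Pr\{\mathcal E_L\}\le CW_b.
\]
\end{IEEEproof}

\section{Sustaining the Throughput}
The AP will serve $k$ stations at a time and keep the others at large windows. An active station that runs out of packets is replaced by one that the AP simulates. We therefore never need to assume that an empty queue helps the other stations.

Under the hypotheses of Theorem \ref{thm:upper}, take $\theta$ slightly larger than $(rP_k-1)^+$ and put
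\[
s=\frac{s_k}{1+\theta},\qquad T=\frac{T_k+\theta\Ti}{1+\theta},\qquad P=\frac{P_k}{1+\theta},
\]
so that
\begin{equation}\label{eq:slack}
\lambda T<ks/N\quad\text{and}\quad P<1/r.
\end{equation}
Fix $p\in(P,1/r)$ and $\alpha>1$ with $pr^\alpha<1$. Let $\varepsilon>0$ be small. In this section the constants $C$ do not depend on $\varepsilon$. The parameters $d_1,H,d_2,Z,F$ are chosen after $\varepsilon$, in that order.

\subsection{Model runs}
A station is \emph{throttled at $d$} if its decoded packet is acknowledged exactly when it has had no ACK in the preceding $d$ slots. By Lemma \ref{lem:basic}(b), its expected number of transmissions in $n$ slots is at most
\begin{equation}\label{eq:throttle}
C(n/d+1)\ln d.
\end{equation}
This remains true if it suffers additional refusals.

A \emph{model run} consists of $H$ slots of the saturated $k$-station network. The standard rule applies in the first $\lfloor H/(1+\theta)\rfloor$ slots. In the remaining slots all stations are throttled at $d_1$.

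\begin{lemma}\label{lem:model}
For suitable $d_1$ and all large $H$, a model run that starts with all stages at most $B$ has, in expectation,
\begin{enumerate}
\item[(i)] at least $(s-\varepsilon)H$ ACKs for each station;
\item[(ii)] duration at most $(T+\varepsilon)H$;
\item[(iii)] at most $(P+\varepsilon)H$ slots with $M$ or more transmissions;
\item[(iv)] largest final window at most $\varepsilon H$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
There are finitely many starting states, so the ergodic theorem applies uniformly to the first part. By \eqref{eq:throttle}, the expected fraction of busy slots in the second part is as small as we wish for large $d_1$ and $H$. This proves (i)--(iii).

Let $V$ be the largest window after the first part. Its laws are tight as $H$ varies, because $k$ has a steady state. For a window to exceed $xH$, with $x$ large, the station's first draws at the last two stages with windows at most $xH$ must both be at most $H$. Hence $\Pr\{V>xH\}\le C/x^2$. So $V/H$ is uniformly integrable, and $\E[V]=o(H)$.

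In the second part, a draw from a window of size at least $d_1^2$ leads to a failure within the run only if it hits a busy slot or one of the next $d_1$ slots. By Lemma \ref{lem:basic}(c) and \eqref{eq:throttle}, this has probability at most $C\ln d_1/d_1\le r^{-3}$. Lemma \ref{lem:basic}(d), with exponent $2$, bounds the mean in (iv) by $C(\E[V]+d_1^2\sqrt H)=o(H)$.
\end{IEEEproof}
Fix such an $H\ge1/\varepsilon$.

\subsection{The rule}
The AP begins with a roll call of all $N$ stations and then works in \emph{frames}. At the start of a frame it chooses $k$ stations uniformly at random to be \emph{active}. The others are \emph{parked}. It then repeats a \emph{cycle} of three steps.

\begin{enumerate}
\item \emph{Run} ($H$ slots). The AP simulates enough saturated virtual stations, starting at stage $0$, to bring the number of active and virtual stations to $k$. It treats these $k$ as in a model run. In particular, it refuses the active ones whenever more than $M$ of the $k$ transmit. Parked stations are throttled at $d_2$.
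\item \emph{Probe} ($H_0$ slots). The AP picks an active station at random and acknowledges only that station. If an ACK is followed by $W_0$ idle slots within the probe, the station must have emptied. It is then parked from the end of the probe to the end of the frame.
\item \emph{Roll call} of the active stations.
\end{enumerate}
Steps 2 and 3 are skipped if no station is active. The constant $H_0$ depends only on $N$, $r$ and $W_0$. The cycles stop after $F$ slots in total, or earlier if one cycle lasts $Z$ slots. This part of the frame is its \emph{service period}. The frame ends with a roll call of all $N$ stations.

Every run starts with the active stations at stages at most $B$. Couple it to a model run that uses the same random numbers, giving any empty active station a fresh draw at stage $0$ in the model. Call the run \emph{disturbed} if a parked station transmits in it, or if an active station is empty at the start of one of its slots. In an undisturbed run the active stations behave exactly as in the model run. No real slot is then longer than the model slot, since $\Ti\le\Tc\le\Ts$.

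Call a slot \emph{wasted} if it does not belong to an undisturbed run. In the next lemma the cycles are imagined to continue indefinitely.

\begin{lemma}\label{lem:waste}
For suitable $H_0$ and $d_2$ and all large $n$, the cycles that begin in the $n$ slots after any stopping time contain at most $C\varepsilon n$ wasted slots in expectation. The same holds in the silent evolution of a parked station.
\end{lemma}
\begin{IEEEproof}
Suppose that an active station $i$ is empty at some point of a run. We show that it is parked in this cycle with conditional probability at least some $c_H>0$.

Let no packets arrive until the probe ends, apart from one specified below. Let the AP probe $i$, and let every draw of another station during the probe be at least half its window. The other stations receive no ACK in the probe. They therefore transmit at most $C\ln H_0$ times, in slots that do not depend on $i$. We choose $H_0$ so large that they must leave $W_0+2$ consecutive slots free. Let one packet reach $i$ in the first of these and be sent in the second. Then $i$ is parked. All these requirements concern at most $H+H_0$ slots, and their joint probability is bounded below.

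At most $k$ active stations can become parked. So the expected number of runs with an empty active station is at most $k/c_H$. By \eqref{eq:throttle}, the expected number of disturbed runs among the cycles in question is at most
\begin{equation}\label{eq:dist}
k/c_H+C\big((n+H)/d_2+1\big)\ln d_2.
\end{equation}
Active stages never exceed $B+H+H_0$ at the start of step 3. By Lemma \ref{lem:roll}, the expected length of a cycle, given its run, is at most a constant $\Gamma_H$. For large $d_2$ and then large $n$, \eqref{eq:dist} is at most $\varepsilon n/\Gamma_H$. Cycles with disturbed runs thus contribute at most $\varepsilon n$ slots.

At most $n/H+1$ cycles begin in the interval. By Lemmas \ref{lem:roll} and \ref{lem:model}(iv), probes and roll calls that follow undisturbed runs contribute at most $H_0+Cr^{H_0}\varepsilon H\le C\varepsilon H$ slots per cycle in expectation.
\end{IEEEproof}

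\subsection{Service in one frame}
\begin{lemma}\label{lem:frame}
The parameters can be chosen so that the duration $Y$ of a frame satisfies $\Pr\{Y>t\}\le\psi(t)$, and so that the following holds. If a station starts the frame with more than $F$ packets, then the number $A$ of its ACKs in the service period satisfies $\E[A]\ge\lambda\E[Y]+1$.
\end{lemma}
\begin{IEEEproof}
Put $F=Z^q$ for an integer $q$ with $q(1-1/\alpha)>2$, and let $Z$ be large. The final roll call starts with stages at most $B+F$, so Lemma \ref{lem:roll} gives the tail bound.

\emph{The service period.} By Lemmas \ref{lem:model}(ii) and \ref{lem:waste}, its expected duration is at most $(T+C\varepsilon)F$.

A station with more than $F$ packets is chosen with probability $k/N$, and it then stays active for the first $F$ slots. Condition on its being chosen. Let $m$ be the number of cycles that would begin in the first $F$ slots if there were no early stop. Lemma \ref{lem:waste} gives $H\E[m]\ge(1-C\varepsilon)F$. Whether a cycle is among these $m$ is known when it begins. So the coupled model runs give the station at least $(s-\varepsilon)H\E[m]$ ACKs in expectation.

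Disturbed runs remove at most $C\varepsilon F$ of these in expectation, and the last run at most $H$. An early stop removes at most $F$. By Lemma \ref{lem:roll} it has probability at most $F\psi(Z)$, which tends to $0$. Removing the conditioning,
\begin{equation}\label{eq:A}
\E[A]\ge(k/N)(s-C\varepsilon)F.
\end{equation}

\emph{The final roll call.} We claim that a draw from a window $W\ge Z^2$ leads to a failure within the service period with probability at most $p$.

An active station can have such a window only in step 3, and that roll call cannot end before the station transmits. The service period therefore ends first unless the draw is at most $Z$. This has probability at most $1/Z$.

For a parked station, consider its silent evolution. Within the service period its transmission can fail only in
\begin{itemize}
\item the rest of the current cycle, or the next $d_2$ slots;
\item a wasted slot of a later cycle; or
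\item a slot of a later undisturbed run in which at least $M$ other stations transmit.
\end{itemize}
By Lemmas \ref{lem:model}(iii) and \ref{lem:waste}, the expected number of such slots in its window is at most
\[
Z+d_2+C\varepsilon W+(P+\varepsilon)(W+H).
\]
This is at most $pW$ for small $\varepsilon$ and large $Z$, so Lemma \ref{lem:basic}(c) proves the claim.

By Lemma \ref{lem:basic}(d), the largest window at the end of the service period has mean at most $C(W_B+Z^2F^{1/\alpha})=o(F)$. By Lemma \ref{lem:roll}, the final roll call has mean length $o(F)$. Hence $\E[Y]\le(T+C\varepsilon)F$. Together with \eqref{eq:slack} and \eqref{eq:A}, this proves the lemma.
\end{IEEEproof}

\section{Delay Analysis}
\subsection{Proof of Theorem \ref{thm:upper}}
Fix the rule of Section V. Constants may now depend on its parameters. We use a standard truncation bound of Fuk--Nagaev type. Let $\xi_1,\xi_2,\dots$ be adapted and bounded below by a constant, with conditional means at most $0$ and conditional tails at most $\psi$. Then, for $n\le Cz$,
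\begin{equation}\label{eq:FN}
\Pr\{\xi_1+\dots+\xi_n>z\}\le\psi(z).
\end{equation}
To see this, put $y=z/\ln^3z$. Some $\xi_i$ exceeds $y$ with probability at most $n\psi(y)$. Since $e^x\le1+x+x^2$ for $x\le1$, the conditional mean of $\exp(\min(\xi_i,y)/y)$ is at most $1+C/y^2$. The truncated sum therefore exceeds $z$ with probability at most $\exp(-\ln^3z+Cn/y^2)$. This proves \eqref{eq:FN}.

Fix a station. Let $Q_m$ be its queue at the start of frame $m$, $I_m$ its arrivals in that frame, and $A_m\le F$ its ACKs in the service period. Let $Y_m$ be the duration of the frame. Given the past, $I_m$ has mean $\lambda\E[Y_m]$ and tail at most $\psi$. By Lemma \ref{lem:frame}, \eqref{eq:FN} applies to
\[
\xi_m=(I_m-A_m+1)\,\mathbf 1\{Q_m>F\}.
\]
Suppose that $Q_m>F+2z$. Let $l<m$ be the last index with $Q_l\le F$, and put $n=m-1-l$. Then
\[
I_l+\xi_{l+1}+\dots+\xi_{m-1}>2z+n.
\]
For each fixed $n$ this has probability at most $\psi(z+n/2)$. If there is no such $l$, then $Q_0+\xi_0+\dots+\xi_{m-1}>m$, and the probability of this tends to $0$. Summing over $n$,
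\begin{equation}\label{eq:Q}
\limsup_{m\to\infty}\Pr\{Q_m>z\}\le\psi(z).
\end{equation}

Let $\bar y$ bound the conditional means of the $Y_m$, and put $n=\lfloor t/(4\bar y)\rfloor$. Let $\mathcal D_m$ be the event that $Y_m>t/2$, or $Q_{m+1}>n$, or $Y_{m+1}+\dots+Y_{m+n}>t/2$. By \eqref{eq:Q}, and by \eqref{eq:FN} applied to $Y_j-\bar y$, we have $\limsup_m\Pr\{\mathcal D_m\}\le\psi(t)$.

Every frame acknowledges the station at least once, in its final roll call. So outside $\mathcal D_m$, all its packets that arrive in frame $m$ have delay at most $t$. The expected number with larger delay is at most
\[
t\Pr\{\mathcal D_m\}+\E[I_m\mathbf 1\{I_m>t\}],
\]
whose upper limit in $m$ is at most $\psi(t)$. At most $x/\Ti+1$ frames begin by time $x$, and the opening roll call has finite mean. Hence $G(t)\le\psi(t)$, with constants independent of the initial state. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}
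We exhibit a long series of collisions during which nothing is decoded, so that the rule has no influence. We may assume that $G(t)\to0$, since otherwise the bound is trivial. Constants may depend on the rule and the initial state.

\emph{Step 1: stages are often bounded.} Fix an integer $h\ge1$. Call a slot \emph{slow} for a station if its pending transmission is more than $h$ slots later. With probability at least $c$ the station receives a packet in that slot, and the delay of that packet exceeds $h\Ti$. So the expected fraction of slow slots among the first $n$ has upper limit at most $CG(h\Ti)$.

With probability at least $1/2$, a draw from a window $W\ge4h$ makes the next $\lfloor W/4\rfloor$ slots slow. The draw covers at most $W$ slots. Hence, among the first $n$ slots, the expected number spent at such windows is at most $16$ times the expected number of slow ones, plus a constant for the initial draw. Taking $h$ large, we obtain $b$ with the following property. For all large $n$, in expectation at least $n/2$ of the first $n$ slots begin with all stages at most $b$.

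\emph{Step 2: all stations collide.} Start from such a slot, and fix an integer $j_0$ with $r^{j_0-2}\ge2N$. Let every station receive at least $W_b+1$ packets in the first slot. Let every draw made at the ends of the first $W_b+j_0-1$ slots equal $1$. This has probability at least $c$ under any rule. All stations then collide in slots $W_b+1,\dots,W_b+j_0$. After slot $y_0=W_b+j_0$, their stages lie between $j_0$ and a constant.

\emph{Step 3: the collisions continue.} Put $\beta=M/(N-1)\le1$. Choose gaps $g_j\in\{1,\dots,\lceil r^{\beta j}\rceil\}$ for $1\le j\le L$, and put $y_j=y_{j-1}+g_j$. We prescribe all transmissions up to slot $y_L$. In slot $y_j$ with $j<L$, station $1$ transmits together with the next $M$ of the stations $2,\dots,N$, taken in cyclic order. In slot $y_L$ all stations transmit. All other slots are idle.

Before slot $y_j$, each of the stations $2,\dots,N$ has taken part in $\beta(j-1)$ of these collisions, up to an error of one. Its window therefore lies between $2Nr^{\beta j}$ and $Cr^{\beta j}$. It takes part in at least one of any $N$ consecutive collisions, so the prescribed draw fits in its window. The window of station $1$ lies between $2Nr^j$ and $Cr^j$, so its draw fits too.

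Each choice of gaps thus has probability at least $r^{-CL}\prod_{j\le L}r^{-j-M\beta j}$. There are at least $\prod_{j\le L}r^{\beta j}$ choices, and they give disjoint events. As $1+(M-1)\beta=\kappa$, their union has probability at least
\begin{equation}\label{eq:scenario}
r^{-\kappa L^2/2-CL}.
\end{equation}

\emph{Step 4: a packet is delayed.} Let $L$ be the least integer with $(W_L/2-1)\Ti>t$, so that $L=\ln t/\ln r+O(1)$. With probability at least $c$, station $1$ next draws a value above $W_L/2$ and receives a packet in slot $y_L+1$. That packet has delay greater than $t$.

The whole scenario takes at most $Cr^L$ slots, so each delayed packet arises from at most $Cr^L$ starting slots. By Step 1 and \eqref{eq:scenario}, $G(t)\ge r^{-\kappa L^2/2-CL}$, which is the stated bound. \hfill$\blacksquare$

\section{Numerical Example and Discussions}
\subsection{Basic access}
Take the parameters in Table I of \cite{ZLC}, with $r=2$, $W_0=16$ and $M=1$. Then $\Ti=9\,\mu$s and $\Tc\approx1459\,\mu$s. Counting a physical-layer header on the ACK, $\Ts\approx1513\,\mu$s. The factor in \eqref{eq:loss} is below $1.007$, and \eqref{eq:S1} gives $\hat S(1)\approx632$ packets per second for every $N$.

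For comparison, \cite{ZLC} reports a saturation throughput of about $486.5$ packets per second for $N=50$, and that figure bounds both of the safe throughputs defined there. A suitable rule thus sustains a load nearly $30\%$ higher, from any backlog and with every delay moment finite.

\subsection{Limitations}
The theorems concern the tail as $t\to\infty$ in a fixed network. The constants in our construction are very large and depend on $N$ and $\lambda$. We do not claim that the rule improves typical delays. It also relies on unbounded windows and retries, since a station with a retry limit would discard a packet that is refused too often.

We do not claim that $\max_k\hat S(k)$ is the largest load that any rule can sustain. For $M\ge2$ we have not determined the best coefficient of $\ln^2t/(2\ln r)$ exactly. At the loads covered by Theorem \ref{thm:upper} it lies between $1$ and $\kappa$. For example, $\kappa<1.05$ when $M=2$ and $N=50$.

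\section{Conclusions}
The power-law delay of exponential backoff depends on the receiver's habit of acknowledging everything it decodes. With unbounded windows and retries, an AP that withholds ACKs can keep all delay moments finite at every load below $\hat S(k)$, for any $k\le N$ that has a steady state. The resulting tail is log-normal. Its order cannot be improved, because a series of collisions gives the AP no decision to make. The exact constant for $M\ge2$, and a rule with moderate constants, remain open.

\appendix[Proof of Lemma \ref{lem:steady}]
In both cases $k\le MW_0$. Assign to each station a residue modulo $W_0$, with at most $M$ stations per residue. Every window has at least $W_0$ slots, so every draw can aim at the next slot with the station's residue. If all draws do so for long enough, collisions cease, all stages become $0$, and the chain follows one fixed periodic orbit. Hence some state is reachable from every state, and there is at most one recurrent class.

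If $k\le M$ there are no collisions. The chain is eventually confined to a finite set, and the result follows.

Now let $2kr<M(W_0+1)$. Every draw is stochastically at least a stage-$0$ draw. By renewal theory, a station transmits at most $2n/(W_0+1)+C$ times in $n$ slots in expectation. So the expected number of slots with at least $M$ transmissions is at most $p_0n+C$, where
\[
p_0=\frac{2k}{M(W_0+1)}<\frac1r.
\]
The same bound holds in a silent evolution. Fix $p\in(p_0,1/r)$. By Lemma \ref{lem:basic}(c), a draw from a sufficiently large window fails with probability at most $p$. Each new packet therefore spends at most $C\sum_{i\ge j}p^iW_i\le C(pr)^j$ slots at stages $j$ and above in expectation, and the initial packets have finite mean service times.

At most $kn$ new packets enter service in $n$ slots. So the time-averaged laws of the chain are tight from every starting state. The chain therefore enters a positive recurrent class almost surely. That class is unique, and $P_k\le p_0<1/r$. \hfill$\blacksquare$

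\end{document}
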